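# Uniform Doubly Logarithmic Convergence of a Potential-Reduction Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual Iri-Imai method applies Newton's method to the multiplicative Tanabe-Todd-Ye potential function. It converges quadratically on degenerate linear programs without following the central path. We ask whether its fast convergence is uniform in the data, and show that the answer depends on the step sizes. With exact line searches, the method can need $\Omega(\ln(1/\varepsilon))$ iterations to reduce the duality gap from $1$ to $\varepsilon$ on nearly degenerate problems. This happens with a fixed totally unimodular constraint matrix, for every number $n\ge 8$ of variables. We then give an explicit step-size rule for the same directions. With potential parameter $4n+2$, in exact arithmetic, and from any strictly feasible starting point, it needs at most $K\ln(2+\Lambda)$ iterations. Here $\Lambda$ is the logarithm of the required gap reduction plus the logarithm of a centrality ratio of the starting point. The factor $K$ is $2^{\mathcal O(n)}$ for arbitrary real data. For an integer constraint matrix, it is polynomial in the size of that matrix alone.

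## 1 Introduction

This article concerns potential-reduction algorithms for the linear program

$$(LP)\qquad \min\{c^Tx:\ Ax=b,\ x\ge 0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $n\ge2$. We assume that a strictly feasible primal-dual pair $(x^0,s^0)$ is given, and we count iterations in exact arithmetic.

Iri and Imai [7] proposed Newton's method for a multiplicative potential function, and proved quadratic convergence with exact line searches under nondegeneracy. Tsuchiya [13] removed the nondegeneracy assumption. Tütüncü [14, 15] introduced the primal-dual version and analyzed its polynomial complexity and its quadratic convergence on degenerate problems. These methods impose no neighborhood of the central path.

Quadratic convergence means that a fixed problem is solved to accuracy $\varepsilon$ in $\mathcal O(\ln\ln(1/\varepsilon))$ iterations. The hidden constant depends on the problem, and there is reason to distrust it near degeneracy. The proof of [15, Lemma 5.4] shows that the iterates are repelled from the center of an optimal face, and the experiments reported there almost always ended at a vertex. A small change in $c$ can make that vertex non-optimal, leaving the iterates far from the central path and next to the wrong vertex. We therefore ask: *is the doubly logarithmic iteration count uniform over all problems with the same constraint matrix?*

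For $0<\varepsilon\le (x^0)^Ts^0$, put

$$\Lambda:=\ln\frac{(x^0)^Ts^0}{\varepsilon}+\ln\frac{(x^0)^Ts^0}{\min_i x_i^0s_i^0}.\tag{2}$$

With potential parameter $\rho=4n+2$, the known uniform bound is $\mathcal O(n\Lambda)$ [15]. We prove two results.

* With exact line searches the answer is negative. For every $n\ge8$ there is a fixed totally unimodular matrix for which $\Omega(\Lambda)$ iterations can be needed, even when the second term of (2) is bounded (Theorem 5.2).
* With different step sizes the answer is positive. Our rule needs no line search and keeps the $\mathcal O(n\Lambda)$ bound. It takes at most $2^{\mathcal O(n)}\ln(2+\Lambda)$ iterations for arbitrary real data. If $A$ is integer, $2^{\mathcal O(n)}$ can be replaced by a polynomial in the size of $A$, for all real $b$ and $c$ (Theorem 5.1 and Corollary 5.1).

The closest earlier result is due to Monteiro and Tsuchiya [8]. They showed that the Mizuno-Todd-Ye algorithm, started from a well-centered point, takes $\mathcal O(n^2\ln(2+\Lambda)+n^{3.5}\ln(\bar\chi^*_A+n))$ iterations, where $\bar\chi_A^*$ is a condition number of $A$. Layered least squares methods terminate exactly, with bounds that depend only on $A$ [16, 4] or only on $n$ [1]; see also [5]. These bounds are smaller than ours, but they all rely on following the central path. For potential-reduction methods, the fast convergence results known to us [7, 9, 13, 14, 15] are asymptotic. We know of no earlier uniform doubly logarithmic bound for an algorithm that uses no neighborhood. Our bound is also doubly logarithmic in the centrality ratio of the starting point.

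Our substitute for centrality is a componentwise estimate (Lemma 4.1). Associate with the problem the finitely many nonzero values that the variables and the gap take at basic solutions. All variables that are far from these values, on a logarithmic scale, change at almost the same relative rate along the search direction. This holds at every strictly feasible point, with constants independent of the data.

Section 2 describes the algorithm and Section 3 proves that it is polynomial. Section 4 estimates the search directions and the progress of each step. Section 5 contains the main theorems, and Section 6 concludes. The proof of the lower bound is deferred to Section 7.

We write $e$ for a vector of ones, $\mathbf 1_E$ for the indicator vector of a set $E$, and $\|\cdot\|$ for the 2-norm. The diagonal matrices of $x,s,z,r$ are $X,S,Z,R$. A superscript $+$ marks a quantity evaluated after a step. Throughout,

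$$N:=2n,\qquad \rho\ge 2N+2.$$

The symbol $\mathcal O^*(\gamma)$ denotes a quantity of magnitude at most $\rho^{C}\gamma$, where $C$ is an absolute constant. This $C$ never depends on the two absolute constants $\omega$ and $\omega'$ chosen below.

## 2 A Step-Size Rule for the Primal-Dual Iri-Imai Method

Let the rows of $G$ form a basis of the null space $\mathcal N(A)$, and let $Ad=b$. The dual constraints are $Gs=Gc$, $s\ge0$. The equality constraints imply $(x-d)^T(s-c)=0$, so the gap can be treated as one more variable. The vector $z=(z_0,z_1,\dots,z_N):=(x^Ts,x,s)$ satisfies

$$Mz=\hat b,\qquad M:=\begin{bmatrix}0&A&0\\0&0&G\\1&-c^T&-d^T\end{bmatrix},\qquad \hat b:=\begin{bmatrix}Ad\\Gc\\-c^Td\end{bmatrix}.\tag{3}$$

Every feasible $z$ satisfies $x^Ts^0+s^Tx^0=z_0+z_0^0$. Hence

$$\frac{z_i}{z_i^0}\le \frac{z_0+z_0^0}{\min_j x^0_js^0_j},\qquad i\ge1.\tag{4}$$

The potential function of Tanabe [11] and of Todd and Ye [12] and its multiplicative form are

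$$\Phi(z):=\rho\ln z_0-\sum_{i=1}^N\ln z_i,\qquad F:=\exp\Phi .$$

We scale all directions by $Z^{-1}$, so that they lie in $\mathcal L:=\mathcal N(MZ)$. In these coordinates $\Phi$ has gradient $-Je$ and Hessian $J:=\mathrm{diag}(-\rho,1,\dots,1)$. The Hessian of $F$ is $F\cdot(J+Jee^TJ)$. The matrix $J+Jee^TJ$ is positive definite: its block on the indices $1,\dots,N$ is positive definite, and its determinant is $\rho(\rho-N-1)>0$. This recovers the strict convexity of $F$ proved in [14].

Let $P$ be the orthogonal projection onto $\mathcal N(AX)\times\mathcal N(GS)$, and let $\nu:=XSe/x^Ts$. Define

$$p:=P\begin{bmatrix}\nu\\ \nu\end{bmatrix},\quad q:=Pe,\quad \beta_1:=\|p\|^2\le2,\quad \beta_2:=p^Tq,\quad a:=1-\rho\beta_1 .$$

For $f\in\mathbb R^{N+1}$ write $\bar f:=(f_1,\dots,f_N)$. Then $f\in\mathcal L$ if and only if $P\bar f=\bar f$ and $f_0=p^T\bar f$. In terms of $\bar f$, the gradient of $\Phi$ is $g:=\rho p-q$ and its Hessian is $I-\rho pp^T$. The smallest eigenvalue of this Hessian is $a$, and its adjugate is $Q:=aI+\rho pp^T$. Our search direction is the vector $v\in\mathcal L$ given by

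$$\bar v:=-Qg=aq-\rho(1-\beta_2)p,\qquad v_0=\beta_2-\rho\beta_1=a-(1-\beta_2).\tag{5}$$

We have $(I-\rho pp^T+gg^T)\bar v=-\Delta g$, where $\Delta:=a+g^TQg>0$ is the determinant of the matrix on the left. Thus $v/\Delta$ is the Newton direction for $F$, which is the direction of [14, 15]. A step of size $t$ produces

$$z^+=Zr,\qquad r:=e+tv .$$

We quote one result.

**Proposition 2.1 ([15, Lemma 3.4 and its proof])** *If $\rho\ge4n+2$, the step $t=1/(5\Delta)$ preserves strict feasibility and reduces $\Phi$ by at least $0.04$.* □

When $a\neq0$, the Newton direction for $\Phi$ is $u:=v/a$. It is characterized by

$$u\in\mathcal L,\qquad J(e-u)\perp\mathcal L.\tag{6}$$

Let $H$ have orthonormal rows and null space $\mathcal L$, and let $D:=J^{-1}$. The zeroth column of $H$ satisfies $\|H_0\|^2=1/(1+\beta_1)$, since this is the squared distance from the zeroth unit vector to $\mathcal L$. Therefore all eigenvalues of $HDH^T=I-(1+1/\rho)H_0H_0^T$ equal $1$, except one, which equals

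$$\det(HDH^T)=-\frac{a}{\rho(1+\beta_1)}.\tag{7}$$

It follows from (6) that

$$u=\Pi e,\qquad \Pi:=I-DH^T(HDH^T)^{-1}H.\tag{8}$$

The matrix $\Pi$ projects onto $\mathcal L$ along $\{w:Jw\perp\mathcal L\}$, and $J\Pi$ is symmetric. By (7), $\|\Pi\|=\mathcal O^*(1)$ when $a\ge1/5$.

When $a>0$, we measure the distance of $u$ from a zero-one vector that leaves the gap unchanged:

$$\xi:=\max\Big\{|u_0|,\ \max_{i\ge1}\min\{|u_i|,|1-u_i|\}\Big\}.$$

**Algorithm 1** *Let $\theta:=\rho^{-\omega}$, where $\omega$ is a sufficiently large absolute constant. Start from $z^0$. While $z_0\ge\varepsilon$, compute $v$ and do one of the following.*

1. *(Long step.) Suppose $a\le0$. Let $t_{\max}$ be the largest feasible step and let $t_0:=-1/v_0$. If $t_{\max}=t_0$, take this step and stop at an optimal solution. Otherwise take any positive $t$ with $2t_{\max}-t_0\le t<t_{\max}$ that reduces $\Phi$ by at least $0.04$. An explicit choice is $t=\max\{1/(5\Delta),\,2t_{\max}-t_0\}$.*
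2. *(Damped step.) If $a>0$ and $\xi>\theta$, take $t=1/(2+2\|\bar v\|)$.*
3. *(Double step.) If $a>0$ and $\xi\le\theta$, take $t=1/a$. Recompute $v$, $a$ and $\xi$ at the new point, and take $t=\xi^{-1/4}/a$.*

The double step is designed for leaving a non-optimal face. Its first half is a full Newton step for $\Phi$, which settles the variables that should stay in place. Its second half enlarges the variables that are too small, but stops well short of the line minimum.

## 3 Polynomiality of the Algorithm

In this section we show that every step is well defined and reduces $\Phi$ by a constant.

**Lemma 3.1** *(a) $\|g\|\ge1$. (b) If $a>0$, then $\|p\|<1$ and $1-\beta_2>1/4$. (c) If $a\le0$, then $v_0\le-1/4$.*

**Proof:** Let $z^*$ be optimal, $f:=Z^{-1}z^*-e\in\mathcal L$, and $\gamma:=\sum_{i\ge1}z_i^*/z_i$. Then $-g^T\bar f=\rho-N+\gamma$ and $\|\bar f\|\le\sqrt N+\gamma$, which gives (a). Since $\|q\|^2\le N$, we have

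$$\beta_2^2\le N\beta_1\le\rho\beta_1/2.\tag{9}$$

Parts (b) and (c) follow from (9) and (5). □

In particular, if $a\le0$, then $t_{\max}\le t_0\le4$, because the gap is nonnegative at feasible points.

**Lemma 3.2** *Suppose $a\le0$ and $t_{\max}<t_0$. The explicit choice in Algorithm 1 and the exact line minimizer $t^*$ are both admissible long steps.*

**Proof:** Since $\Phi\to\infty$ as $t\to t_{\max}$ and $F$ is strictly convex, $t^*$ exists and $\Phi$ decreases on $[0,t^*]$. Stationarity gives

$$\frac{\rho}{t_0-t^*}=\sum_{i\ge1}\frac{-v_i}{1+t^*v_i}\le\frac N{t_{\max}-t^*}.$$

As $\rho\ge2N$, we obtain $t^*\ge2t_{\max}-t_0$. Both claims now follow from Proposition 2.1. □

If $a<0$, we write a long step as $r=e-\tau u$ with $\tau:=-at>0$. Let $j\ge1$ maximize $u_j$. Then $t_{\max}/t_0=u_0/u_j$, so every admissible long step satisfies

$$r_j\le r_0\le2(1-u_0/u_j).\tag{10}$$

**Lemma 3.3** *A damped step satisfies $\|r-e\|_\infty\le1/2$ and reduces $\Phi$ by at least $1/288$.*

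**Proof:** The first claim holds because $|v_0|\le\|\bar v\|$. Since $0\prec Q\preceq I$, we have $g^T\bar v=-g^TQg\le-\|\bar v\|^2$. Using $\gamma-\gamma^2\le\ln(1+\gamma)\le\gamma$ for $|\gamma|\le1/2$, we get

$$\Phi^+-\Phi\le tg^T\bar v+t^2\|\bar v\|^2\le-\frac{\|\bar v\|^2}{4+4\|\bar v\|}.$$

Lemma 3.1 gives $\|\bar v\|\ge a\|g\|\ge a$ and $\|\bar v\|\ge|v_0|\ge1/4-a$. Hence $\|\bar v\|\ge1/8$. □

**Lemma 3.4** *Suppose $a>0$ and $\xi\le\theta^{1/2}$, and let $E:=\{i\ge1:|1-u_i|\le\xi\}$. Then $E\ne\emptyset$ and $\xi>0$. For a step $t=\tau/a$ with $1\le\tau\le\xi^{-1/4}$,*

$$r_i\ge(1+\tau)(1-\xi)\ge\tau\quad(i\in E),\qquad |r_i-1|\le\xi^{3/4}\quad(i\notin E).\tag{11}$$

*This step reduces $\Phi$ by at least $1/2$. Moreover, $a^+\ge1/4$ and $u^+=\mathbf 1_E+\mathcal O^*(\tau\xi)$.*

**Proof:** If $E$ were empty, then $1\le\|g\|=\|(I-\rho pp^T)\bar u\|\le\sqrt N\xi$, which is false. If $\xi=0$, then $u=\mathbf 1_E$ generates a feasible ray with constant gap, contradicting (4). The inequalities (11) follow from $r=e+\tau u$. They give

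$$\Phi^+-\Phi\le-\ln(2-2\xi)+\mathcal O^*(\xi^{3/4})\le-1/2.$$

Note that $\mathcal L^+=R^{-1}\mathcal L$. Define

$$w:=R(e-u),\qquad w':=(1+\tau)R^{-1}u.$$

By (6), $Jw\perp\mathcal L^+$ and $w'\in\mathcal L^+$. Componentwise, both $e-w$ and $w'$ equal $\mathbf 1_E+\mathcal O(\tau\xi)$. Since $(\beta_1^+,p^+)\in\mathcal L^+$, we have $\rho w_0\|p^+\|^2=\bar w^Tp^+$. Hence

$$\rho\beta_1^+\le\frac{\|\bar w\|^2}{\rho w_0^2}\le\frac N\rho\big(1+\mathcal O(\tau\xi)\big)\le\frac34 .$$

Thus $a^+\ge1/4$ and $\|\Pi^+\|=\mathcal O^*(1)$. Finally, $\Pi^+w=0$, so

$$u^+=\Pi^+(e-w)=w'+\Pi^+(e-w-w')=\mathbf 1_E+\mathcal O^*(\tau\xi).\tag{12}$$

□

After the first half of a double step we therefore have $a^+>0$ and $\xi^+=\mathcal O^*(\theta)\le\theta^{1/2}$. So Lemma 3.4 also applies to the second half, with the same set $E$.

**Theorem 3.1** *Algorithm 1 is well defined, each step reduces $\Phi$ by at least $1/288$ or reaches an optimal solution, and the algorithm stops after $\mathcal O(\rho\Lambda)$ steps.*

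**Proof:** Combine Lemmas 3.2–3.4 with the inequalities

$$\Phi(z)\ge(\rho-n)\ln z_0,\qquad \Phi(z^0)\le(\rho-n)\ln z_0^0+n\Lambda.\tag{13}$$

□

## 4 Uniform Analysis of the Search Directions

### 4.1 Basics and Notation

For a column basis $B$ of $M$, let $z^B$ be the corresponding basic solution of (3). It need not be nonnegative. Define

$$V:=\{0\}\cup\{\ln|z_i^B|:\ B\text{ a basis},\ 0\le i\le N,\ z_i^B\ne0\}.$$

Let $\sigma$ be the least number of intervals of length one that cover $V$. Put

$$\delta(\gamma):=\mathrm{dist}(\gamma,V),\qquad \delta_i:=\delta(\ln z_i),\qquad \eta_i:=\exp(-\delta_i)\le 1.$$

These quantities are used only in the analysis.

Let $W:=\omega'\ln\rho$ and $\zeta:=\exp(-W)$, where the absolute constant $\omega'$ is sufficiently large compared with $\omega$. An index $i$ is *near* if $\delta_i\le W$, and *far* otherwise. Thus $\eta_i<\zeta$ for far indices.

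We compress the logarithmic scale away from $V$. Let $\psi$ be a primitive of $\min\{1,2W/\delta\}$, and write $\psi_i:=\psi(\ln z_i)$. It has the following properties.

* **(P1)** The difference $\psi_i^+-\psi_i$ lies between $0$ and $\ln r_i$. It equals $\ln r_i$ if $i$ is near and $|\ln r_i|\le W$.
* **(P2)** If $i$ is near, then $\psi_i^+-\psi_i\le\max\{\ln r_i,-W\}\le r_i-1$.
* **(P3)** If $|\ln r_i|\ge\max\{1,\delta_i/10\}$, then $|\psi_i^+-\psi_i|\ge1$.
* **(P4)** On an interval of length $\ell$, the function $\psi$ varies by $\mathcal O(\sigma W\ln(2+\ell))$.

The first two are immediate. For (P3), note that $\delta\le11|\ln r_i|$ along the step and $W\ge6$. For (P4), the set $\{\delta\le\gamma\}$ has measure at most $\sigma(1+2\gamma)$. So the set $\{\delta\le2W\}$ and each dyadic layer $\{2^jW<\delta\le2^{j+1}W\}$ contribute $\mathcal O(\sigma W)$, while the points with $\delta>\ell$ contribute at most $2W$.

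### 4.2 Estimation of the Search Directions

The proof of the next lemma writes a weighted least squares solution as an average of basic solutions, a representation used by Dikin [6] and by Ben-Tal and Teboulle [3]. Here one weight is negative. The second-moment bound in the proof is familiar from volume sampling [2].

**Lemma 4.1** *The following hold at every strictly feasible point.*

*(a) $|v_i-a|\le3\rho^2\eta_i$ for $0\le i\le N$.*

*(b) If $a>0$, then $|1-q_i|+|p_i|=\mathcal O^*(\eta_i)$ for $1\le i\le N$.*

*(c) If $a\ge1/5$, then $\Pi_{ij}(1-u_j)=\mathcal O^*(\eta_i)$ for $0\le i,j\le N$.*

**Proof:** Put $h:=He$, so that $\|h\|^2\le N+1$. The basic solutions of $Hy=h$ are $y^B:=Z^{-1}z^B$. By the Cauchy-Binet formula, $\sum_B(\det H_B)^2=1$.

Fix $i$. By Cramer's rule, the numbers $y_i^B\det H_B$ with $i\in B$ are, up to sign, maximal minors of $[H,\ h]$ on different column sets, each containing the last column. Hence

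$$\sum_B(\det H_B)^2(y_i^B)^2\le\det(I+hh^T)-1\le N+1.$$

By the definition of $V$, either $|y_i^B|\le\eta_i$ or $|y_i^B|\ge1/\eta_i$. In both cases $|y_i^B|\le\eta_i(1+(y_i^B)^2)$. Therefore

$$\sum_B(\det H_B)^2|y_i^B|\le(N+2)\eta_i.\tag{14}$$

Suppose $a\neq0$, and let $y:=e-u=DH^T(HDH^T)^{-1}h$. Put $\pi_B:=(\det H_B)^2\prod_{j\in B}D_{jj}$, so that $\sum_B\pi_B=\det(HDH^T)$. Let $H'$ be obtained by adding $h$ to column $i$ of $H$. The determinant formula for rank-one updates gives $\det(H'DH^T)=(1+y_i)\det(HDH^T)$. The Cauchy-Binet formula evaluates the same determinant as $\sum_B\pi_B(1+y_i^B)$. Thus

$$y_i=\frac{\sum_B\pi_By_i^B}{\sum_B\pi_B}.\tag{15}$$

Since $|\pi_B|\le(\det H_B)^2$, equations (7), (14) and (15) yield

$$|v_i-a|=|ay_i|\le3\rho(N+2)\eta_i.\tag{16}$$

For fixed $z$, this derivation is valid for every real $\rho\ge1$ with $a\ne0$. It extends to the one possible exceptional value of $\rho$ by continuity. This proves (a).

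By (5), $v_i-a$ is an affine function of $\rho$, and its value at $\rho=0$ is $q_i-1$. Using (16) at $\rho=1$ and $\rho=2$ gives $|1-q_i|\le12(N+2)\eta_i$. Part (b) now follows from Lemma 3.1(b) and the identity

$$\rho(1-\beta_2)p_i=a(q_i-1)-(v_i-a).$$

Finally, (15) holds for every diagonal $D$ for which $HDH^T$ is nonsingular, with $y=DH^T(HDH^T)^{-1}h$. Applying $D_{jj}\,\partial/\partial D_{jj}$ to both sides gives

$$\Pi_{ij}y_j=\frac{\sum_{B\ni j}\pi_B(y_i^B-y_i)}{\sum_B\pi_B}.$$

When $a\ge1/5$, the right side is $\mathcal O^*(\eta_i)$ by (7), (14) and (16). □

### 4.3 Progress of the Steps

We use two auxiliary functions:

$$\Psi:=\sum_{i=0}^N\psi_i,\qquad \Theta:=\rho\ln z_0-\sum_{i=1}^N\psi_i .$$

The first measures progress when the index $0$ is far, and the second when it is near. The lemmas below concern steps that do not end at an optimal solution.

**Lemma 4.2** *If the index $0$ is far, then $a\le-1/2$, and the long step reduces $\Psi$ by at least $\rho^{-C}$ for an absolute constant $C$.*

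**Proof:** By (5) and Lemma 4.1(a), $|1-\beta_2|\le3\rho^2\zeta$. Then (9) gives $a\le-1/2$, so

$$|1-u_i|\le6\rho^2\eta_i,\qquad 0\le i\le N.\tag{17}$$

In particular, $u_i\in[0.9,1.1]$ for every far index. Write $r=e-\tau u$. Since $r_0>0$, we have $\tau\le2$. Since $u=\mathcal O^*(1)$ and $\Phi$ decreases by at least $0.04$, we have $1/\tau=\mathcal O^*(1)$.

Every far variable decreases, so it contributes a nonpositive amount to $\Psi^+-\Psi$. By (6), $u^TJ(e-u)=0$. Together with (17) and (P2), this gives

$$\sum_{i\text{ near}}(\psi_i^+-\psi_i)\le-\tau\sum_{i\text{ near}}u_i=-\tau\Big(\sum_{i\text{ near}}u_i^2+\mathcal O^*(\zeta)\Big).\tag{18}$$

Let $j$ be as in (10), so that $u_j\ge u_0\ge0.9$. If $j$ is near, then (18) gives $\Psi^+-\Psi\le-\tau/2$.

If $j$ is far, then (10) and (17) give $r_j\le r_0=\mathcal O^*(\eta_0+\eta_j)$. Choose $i\in\{0,j\}$ with the larger $\eta_i$. Since $\delta_i>W$, we get $\ln r_i\le-\delta_i/2$. By (P3), $\psi_i$ decreases by at least one, and (18) gives $\Psi^+-\Psi\le-1/2$. □

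**Lemma 4.3** *A long step reduces $\Theta$ by at least $0.02$. A damped step reduces $\Theta$ by at least $\rho^{-C}\theta^2$ for an absolute constant $C$.*

**Proof:** In a long step, $t\le4$ and $a\le0$. Lemma 4.1(a) therefore gives $r_i\le1+12\rho^2\eta_i$. We have

$$(\Theta^+-\Theta)-(\Phi^+-\Phi)=\sum_{i\ge1}\big(\ln r_i-(\psi_i^+-\psi_i)\big).$$

By (P1), a term with $r_i\le1$ is nonpositive. A term with $r_i>1$ vanishes if $i$ is near, and is at most $12\rho^2\zeta$ if $i$ is far. This proves the first claim.

Now consider a damped step, and let $I$ be the set of near indices in $\{1,\dots,N\}$. For far $i\ge1$, Lemma 4.1(b) gives $p_i=\mathcal O^*(\zeta)$ and $g_i+1=\mathcal O^*(\zeta)$. As $g$ and $v$ are $\mathcal O^*(1)$, it follows that $v_I=-Q_{II}g_I+\mathcal O^*(\zeta)$. The eigenvalues of $Q_{II}$ lie in $(0,1]$, so

$$\rho v_0-\sum_{i\in I}v_i=g_I^Tv_I+\sum_{i\ge1\text{ far}}(g_i+1)v_i\le-\|v_I\|^2+\mathcal O^*(\zeta).$$

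Far indices satisfy $v_i\ge-3\rho^2\zeta$, so their $\psi_i$ decrease by at most $\mathcal O^*(\zeta)$. Using (P1) and the expansion in the proof of Lemma 3.3, we obtain

$$\Theta^+-\Theta\le-\tfrac t2\|v_I\|^2+\mathcal O^*(\zeta).\tag{19}$$

Suppose that $\|v_I\|\le\theta/20$. Then $|v_0|\le\|v_I\|+\mathcal O^*(\zeta)\le\theta/10$, and $a=v_0+1-\beta_2\ge1/8$. Hence $|u_i|\le\theta$ for $i\in I\cup\{0\}$. For the remaining indices, $|1-u_i|\le24\rho^2\zeta\le\theta$. This contradicts $\xi>\theta$.

So $\|v_I\|>\theta/20$. Since $1/t=\mathcal O^*(1)$, the second claim follows from (19) when $\omega'$ is large compared with $\omega$. □

A double step may change $\Theta$ very little. We show that it then reduces $\xi$ superlinearly. Define

$$\chi:=\ln\frac{\ln(1/\xi)}{\ln(1/\theta)}\quad\text{if } a>0\text{ and }\xi\le\theta,\qquad \chi:=0\quad\text{otherwise}.$$

Note that $\chi\ge0$, and that $\chi=0$ at the start of a long or damped step.

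**Lemma 4.4** *A double step reduces $\Theta-\chi$ by at least $1/5$.*

**Proof:** We mark the intermediate point by $+$ and the final point by $++$. Let $E$ be as in Lemma 3.4, and let $\eta:=\max_{j\in E}\eta_j^+$.

In the first half, $\tau=1$, so the vector $e-w$ in (12) has components $u_j^2$. Thus

$$u_i^+=\sum_{j=0}^N\Pi^+_{ij}u_j^2 .$$

Let $i\notin E$. Then $|1-u_i^+|\ge1/2$, so Lemma 4.1(c) gives $\Pi^+_{ji}=\mathcal O^*(\eta)$ for $j\in E$. By the symmetry of $J\Pi^+$, also $\Pi^+_{ij}=\mathcal O^*(\eta)$. Hence $u_i^+=\mathcal O^*(\xi^2+\eta)$. For $i\in E$, Lemma 4.1(a) gives $1-u_i^+=\mathcal O^*(\eta)$. Therefore

$$\xi^+=\mathcal O^*(\xi^2+\eta).\tag{20}$$

Lemma 3.4 also gives $\xi^+=\mathcal O^*(\xi)$, $\xi^{++}=\mathcal O^*((\xi^+)^{3/4})$, and $a^{++}>0$. By (11), the variables in $E$ increase in both halves, and

$$\Theta^{++}-\Theta\le-\sum_{j\in E}(\psi_j^{++}-\psi_j^+)+0.01.\tag{21}$$

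If $\eta\le\xi^2$, then $\xi^{++}=\mathcal O^*(\xi^{3/2})\le\xi^{5/4}$. So $\chi$ increases by at least $\ln(5/4)>0.22$, and the claim follows from (21).

Otherwise, (20) gives $\xi^+=\mathcal O^*(\eta_j^+)$ for some $j\in E$, and so $\delta_j^+\le2\ln(1/\xi^+)$. By (11), the second half increases $\ln z_j$ by at least $\frac14\ln(1/\xi^+)$. By (P3) and (21), $\Theta$ decreases by at least $0.99$. Since $\xi^{++}\le\xi^{1/2}$, the function $\chi$ decreases by at most $\ln2<0.7$. □

### 4.4 The Number of Scales

**Lemma 4.5** *For all real data, $\sigma\le2^{\mathcal O(n)}$. If $A$ is integer with entries at most $\alpha$ in absolute value, then $\sigma$ is bounded by a polynomial in $n$ and $\ln(n\alpha)$, for all real $b$ and $c$.*

**Proof:** The first claim follows by counting bases. For the second, note that $V$ does not depend on the choice of $G$. Choose $G$ integer, with entries at most $(n\alpha)^n$ in absolute value.

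Only the last row and column of $[M,\ \hat b]$ involve $c$ and $d$. They do so linearly, apart from the quadratic corner entry. Each minor is therefore an integer combination of at most $k:=(2n+1)^2$ fixed monomials in $(c,d)$. The coefficients are bounded by a number $\Gamma$ with $\ln\Gamma=\mathcal O(n^2\ln(n\alpha))$.

We use a variant of a lemma of Goemans (see [10]). Suppose that $\ell$ nonzero minors have absolute values each at most half of the preceding one. The $2^\ell$ subset sums of these absolute values are distinct, so $2^\ell\le(2\ell\Gamma+1)^k$. Thus $\ell\le\ell_0$ for some $\ell_0=\mathcal O(k\ln(k\Gamma))$.

A greedy choice now covers the logarithms of the absolute values of all nonzero minors by $\ell_0$ unit intervals. Every nonzero $z_i^B$ is a ratio of two minors, up to sign. Hence $\sigma\le2\ell_0^2+1$. □

## 5 Doubly Logarithmic Convergence

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every $\rho\ge4n+2$, every strictly feasible starting point, and every $0<\varepsilon\le(x^0)^Ts^0$, Algorithm 1 stops after at most*

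$$\rho^{C}\sigma^2\ln(2+\Lambda)$$

*steps.*

**Proof:** We consider the points at which an iteration begins, counting a double step as one iteration. At these points, $z_0\ge\varepsilon$ and $\Phi(z)\le\Phi(z^0)$.

We first bound the ranges of the auxiliary functions. By (13), $|\ln(z_0/z_0^0)|\le\Lambda$. By (4), $\ln(z_i/z_i^0)\le4\Lambda$ for $i\ge1$ at every feasible point with gap at most $2z_0^0\exp\Lambda$. On the other hand, $\Phi(z)\le\Phi(z^0)$ gives

$$\sum_{i\ge1}\ln(z_i/z_i^0)\ge\rho\ln(z_0/z_0^0)\ge-\rho\Lambda .$$

So each $\ln z_i$ stays in a fixed interval of length $\mathcal O(\rho\Lambda)$. By (P4), each $\psi_i$ has range $\mathcal O(\sigma W\ln(2+\rho\Lambda))$.

If $a>0$ and $\xi\le\theta$, the point $Z(e+u/(2\xi))$ is feasible and has gap at most $2z_0$. One of its variables is at least $1/(4\xi)$ times its value at $z$. Hence $\ln(1/\xi)=\mathcal O(\rho\Lambda)$ and $\chi=\mathcal O(\ln(2+\rho\Lambda))$.

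Next, we divide the iterations into blocks. The set $U:=\{\gamma:\delta(\gamma)\le W\}$ has at most $\sigma$ components, each of length at most $\sigma(1+2W)$. The gap can increase only in a step with $a>0$. In such a step, Lemmas 3.1(b) and 4.1(a) give $1/4<3\rho^2\eta_0$, so $\delta_0\le W-1$. The step changes the gap by a factor of at most two, so $\ln z_0$ stays in the same component of $U$.

Consequently, $\ln z_0$ visits the components of $U$ and of its complement in decreasing order. This divides the iterations into at most $2\sigma+1$ consecutive blocks.

In a block outside $U$, every iteration reduces $\Psi$ by at least $\rho^{-\mathcal O(1)}$, by Lemma 4.2. In a block inside $U$, every iteration reduces $\Theta-\chi$ by at least $\rho^{-\mathcal O(1)}$, by Lemmas 4.3 and 4.4. There, the term $\rho\ln z_0$ varies by at most $\rho\sigma(1+2W)$. In both cases, the relevant function has range $\rho^{\mathcal O(1)}\sigma\ln(2+\Lambda)$ on the block. Counting the last iteration of each block separately gives the theorem. □

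Lemma 4.5 now gives the uniform bounds.

**Corollary 5.1** *Let $\rho=4n+2$. From any strictly feasible point, Algorithm 1 stops after $2^{\mathcal O(n)}\ln(2+\Lambda)$ steps. If $A$ is integer with entries at most $\alpha$ in absolute value, it stops after $(n\ln(n\alpha))^{\mathcal O(1)}\ln(2+\Lambda)$ steps, for all real $b$ and $c$.* □

The new rule also keeps a quadratic rate in the limit. The argument follows [13, 15].

**Proposition 5.1** *Suppose that Algorithm 1 is run without the stopping test $z_0<\varepsilon$ and does not terminate. Let $I$ be the set of indices with $z_i^k\to0$, and let $\epsilon_k:=\max_{i\in I}z_i^k$. Then $0\in I$, and $\epsilon_k\to0$ Q-quadratically.*

**Proof:** The gap tends to zero by Theorem 3.1. So the index $0$ is eventually far, and the proof of Lemma 4.2 applies, with $\tau$ bounded away from zero. From then on, a variable that falls below $\zeta\exp(\min V)$ stays far and decreases geometrically. Hence $\sum_k\epsilon_k<\infty$, and the variables outside $I$ are bounded away from zero.

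By (17), $u_i=1+\mathcal O(\epsilon_k)$ for $i\in I$, where the constants may now depend on the problem. As in (18),

$$\sum_{i\notin I}\ln r_i\le-\tau\sum_{i\notin I}u_i^2+\mathcal O(\epsilon_k).$$

Summing over $k$ shows that $u_i\to0$ for $i\notin I$. So the index $j$ in (10) eventually lies in $I$. Then $r_0=\mathcal O(\epsilon_k)$, and $r_i=r_0+\tau(u_0-u_i)=\mathcal O(\epsilon_k)$ for all $i\in I$. □

By Lemma 3.2, Algorithm 1 may use exact line searches whenever $a\le0$. The next theorem shows that the uniform bound is lost if they are used throughout.

**Theorem 5.2** *Let $n\ge8$ and $\rho\ge4n+2$. There exist a linear program with $n$ variables and a totally unimodular matrix $A$, a constant $\gamma>0$, and a sequence of strictly feasible starting points with*

$$\min_ix_i^0s_i^0\ge\gamma\,(x^0)^Ts^0,\qquad (x^0)^Ts^0\to\infty,$$

*such that the following holds. From each of these points, the primal-dual Iri-Imai method with exact line searches needs at least $\gamma\ln((x^0)^Ts^0)$ iterations to bring the gap below $1/2$.*

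**Proof:** See Section 7. □

The method is invariant under a common scaling of $c$ and $s$. Dividing both by the initial gap gives problems with fixed $A$ and $b$ that approach the degenerate problem with $c=0$. On these problems, exact line searches need $\Omega(\ln(1/\varepsilon))$ iterations to reduce the gap from $1$ to $\varepsilon$, along a sequence $\varepsilon\to0$. Algorithm 1 needs $\mathcal O(\ln\ln(1/\varepsilon))$ steps from the same points.

## 6 Conclusion

The primal-dual Iri-Imai directions admit a doubly logarithmic iteration bound that is uniform in $b$ and $c$, and no neighborhood of the central path is needed to obtain it. The step sizes matter where the potential function is locally convex. Exact line searches can zigzag there, and shorter steps can reduce the iteration count exponentially.

We have not optimized the exponent in Theorem 5.1 or the threshold $\theta$, and we make no claim about practical performance. Our bound is polynomial in the size of $A$ only for integer matrices. We do not know whether it can be made polynomial in $n$ and $\ln\bar\chi_A^*$ for real matrices, as the bound in [8] is.

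## 7 Proof of Theorem 5.2

Put $k:=n-2$ and $\rho':=\rho-k\ge28$. For a number $\kappa\in(0,1/4]$ to be chosen later, consider

$$\min\{x_n:\ x_2-x_1=\kappa,\quad x_1+x_j=1\ \ (3\le j\le n),\quad x\ge0\}.$$

The constraint matrix is an identity matrix with one extra column of entries $\pm1$, so it is totally unimodular. The dual constraint is $\sum_{j\ge3}s_j=1+s_1+s_2$.

The primal-dual feasible set and $\Phi$ are invariant under permutations of $3,\dots,n$. So the method preserves points of the form

$$x=(y,\ y+\kappa,\ 1-y,\dots,1-y),\qquad s_j=\frac{1+T}k\ \ (j\ge3),\qquad T:=s_1+s_2.$$

At such points,

$$z_0=1+T+\kappa s_2-y.$$

The optimal solution has $y=1$, and the gap exceeds $1/2$ while $y\le1/2$. We show that the method first drives $y$ close to zero, and afterwards increases it by only a bounded factor per iteration. In this section, the subscripts $y,1,2$ on directions and on $r$ refer to the variables $y,s_1,s_2$.

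**A limiting form of the iteration.** Use the coordinates

$$w_i:=\frac{\rho's_i}{1+T}\quad(i=1,2),\qquad |w|:=w_1+w_2,\qquad \phi:=\frac y{y+\kappa}.$$

A symmetric scaled direction $f$ is determined by $(f_y,f_1,f_2)$. Its components for $x_2$, $x_j$ and $s_j$ ($j\ge3$) are $\phi f_y$, $-yf_y/(1-y)$ and $(w_1f_1+w_2f_2)/\rho'$, respectively. Its gap component is

$$f_0=\frac{w_1f_1+(1+\kappa)w_2f_2-y(\rho'-|w|)f_y}{\rho'+\kappa w_2-y(\rho'-|w|)},\qquad\text{where } y=\frac{\kappa\phi}{1-\phi}.$$

All these coefficients are continuous on the compact set given by $w\ge0$, $|w|\le\rho'$ and $0\le\kappa,\phi\le1/4$. Since $J+Jee^TJ$ is positive definite, the scaled Newton direction for $F$ extends continuously to this set.

At $\kappa=\phi=0$, a step changes the potential by

$$\rho'\ln r_0-\ln r_1-\ln r_2-\ln r_y.\tag{22}$$

Apply (5) with $\rho'$ in place of $\rho$, $q=e\in\mathbb R^3$, and $p=(0,w_1,w_2)/\rho'$. The limiting direction is then a positive multiple of

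$$f_y=\rho'-\|w\|^2,\qquad f_i=f_y-(\rho'-|w|)w_i,\qquad f_0=|w|-\|w\|^2.\tag{23}$$

**A set that traps the iterates.** Let $\gamma_0:=1/(200\rho')$ and

$$\mathcal K:=\{w\ge0:\ |w|\le5,\ \ \|w-w'\|_\infty\ge\gamma_0\ \text{ for all } w'\in\{0,1\}^2\}.$$

This compact set contains every $w\ge0$ with $|w|=4$.

Consider the limiting iteration at $w\in\mathcal K$. Here $f_y>0$, and dividing (23) by $f_y$ gives

$$u_y=1,\qquad u_i=1-\lambda w_i,\qquad u_0=1-\lambda,\qquad \lambda:=\frac{\rho'-|w|}{\rho'-\|w\|^2}\in(0,10).$$

For a step $r=e+tu$ we have $w_i^+=w_ir_i/r_0$ and $\rho'r_0=\rho'-|w|+w_1r_1+w_2r_2$. In particular, $r_0\ge4/5$.

If some $u_i<0$, then (22) tends to $+\infty$ at the boundary. Otherwise $u_0=(w_1u_1+w_2u_2)/\rho'\ge0$. Equality would force $\lambda=1$ and $w\in\{0,1\}^2$, so $u_0>0$, and (22) tends to $+\infty$ with $t$. In both cases there is an interior line minimizer, which is unique by strict convexity. Its stationarity condition can be written in two ways:

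$$\rho'\Big(1-\frac1{r_0}\Big)=3-\frac1{r_1}-\frac1{r_2}-\frac1{r_y},\qquad\quad \sum_{i=1}^2(w_i^+-1)\frac{(1+t)u_i}{r_i}=1.\tag{24}$$

The first equation gives $|w^+|-|w|=(\rho'-|w|)(1-1/r_0)<3$. If $|w|>2$, then $u_0<0$ by (23), and so $|w^+|<|w|$. In all cases, $|w^+|<5$.

The first equation also gives $r_i\ge r_0/\rho'$. Hence $w_i\le\rho'w_i^+$, and

$$\Big|\frac{(1+t)u_i}{r_i}\Big|=\Big|1-\frac{\lambda w_i}{r_i}\Big|\le64\rho'.$$

If $w_i^+\le\gamma_0$, then $u_i>0$, and the $i$th term of the second equation in (24) is negative. If $|w_i^+-1|\le\gamma_0$, that term is less than $1/3$. The two terms sum to one, so $w^+$ is at distance greater than $\gamma_0$ from $\{0,1\}^2$.

Thus $w^+$ satisfies the size and distance conditions defining $\mathcal K$ strictly. An interior line minimizer depends continuously on the parameters, by strict convexity. By compactness, there are $\kappa_0\in(0,1/4]$ and $C_0>1$ such that the actual iteration satisfies

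$$w\in\mathcal K,\ \ \kappa,\phi\le\kappa_0\quad\Longrightarrow\quad w^+\in\mathcal K,\ \ y^+\le C_0y.\tag{25}$$

In (23), $f_0\le-4$ whenever $|w|\ge4$. After decreasing $\kappa_0$, we may therefore assume the following:

$$\text{for }|w|\ge4\text{ and }\kappa,\phi\le\kappa_0,\ \ v/\Delta\text{ is bounded and }v_0/\Delta\text{ is below a negative constant.}\tag{26}$$

Now fix $\kappa\le\kappa_0$ with $\kappa<1/k$. From here on, constants may depend on $n$, $\rho$ and $\kappa$.

**The approach to the wrong vertex.** Let $y$ be small and $T$ large. The space $\mathcal N(AX)$ is spanned by

$$h=\Big(1,\ \phi,\ -\frac y{1-y},\dots,-\frac y{1-y}\Big),$$

and $\nu^Th=-y/z_0$. The primal part of $q$ is $h\,(e^Th)/\|h\|^2$. So

$$q_y=1+(1/\kappa-k)y+\mathcal O(y^2),$$

and the other primal components of $q$ are $\mathcal O(y)$. The space $\mathcal N(GS)$ contains $(1,1,\frac T{1+T},\dots,\frac T{1+T})$, so the dual part of $q$ is $e+\mathcal O(1/T)$.

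It follows that $\beta_2=1+\mathcal O(1/T)$. By (9), $a\le-1/2$. By (5), $\bar u=q+\mathcal O(1/T)$ and $u_0=1+\mathcal O(1/T)$. The variable $y$ decreases along the step, so the gap stays positive and $t_{\max}<t_0$.

Now (10) gives $r_0=\mathcal O(y+1/T)$, so $\tau$ is close to one. Also $r_y=r_0-\tau(u_y-u_0)$. Hence there are positive constants $\bar y,T_1,\gamma_1,C_1$ such that, for $y\le\bar y$ and $T\ge T_1$,

$$r_0\le\tfrac14,\qquad r_y\le\tfrac12,\qquad \frac{r_0}\rho\le r_y\le r_0-\gamma_1y+\frac{C_1}{z_0}.\tag{27}$$

The lower bound on $r_y$ comes from the stationarity condition $\rho(1-1/r_0)=\sum(1-1/r_i)$, where the sum is over all $N$ variables. We take $\bar y\le1/2$, and $T_1$ so large that $T\ge T_1$ implies $|w|>4$.

Start from $y=\bar y$ and $s_1=s_2=\mu$, with $\mu$ large. The initial gap is $\Theta(\mu)$, and each $x_i^0s_i^0$ is at least a fixed fraction of it.

While $T\ge T_1$, (27) shows that $y$ decreases and that $y/z_0$ is multiplied by at most $1+C_1/z_0^+$ in each iteration. The gaps decrease geometrically and exceed $1/2$, so the product of these factors is bounded. Thus $y=\mathcal O(1/\mu)$ at the first iterate with $T<T_1$.

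From then on, (26) applies as long as $|w|\ge4$ and $\phi\le\kappa_0$. The step along $v/\Delta$ is bounded above because the gap stays nonnegative. It is bounded below because $\Phi$ decreases by at least $0.04$. So each such iteration reduces the gap by a fixed factor and increases $y$ by at most a bounded factor. The gap is now $\mathcal O(1)$ and exceeds $1/2$, so there are only boundedly many such iterations. For large $\mu$, the condition $\phi\le\kappa_0$ holds throughout them.

We conclude that, for all large $\mu$, there is a first iterate with $|w|\le4$, and that $y=\mathcal O(1/\mu)$ there. Let $j(\mu)$ be its index.

We claim that $j(\mu)\to\infty$. Suppose that, at a fixed iteration index, $y$ stays bounded away from zero and $T\to\infty$ as $\mu\to\infty$. Then (27) gives $r_0\ge\gamma_1y/2$ and $r_y\ge r_0/\rho$ for large $\mu$, so the same holds at the next index. The claim follows by induction.

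The iterates up to index $j(\mu)$ depend continuously on $\mu$. If the iterate with index $j(\mu)$ had $|w|<4$ for all large $\mu$, then $j(\mu)$ would be locally constant, and hence eventually constant. This contradicts the claim. So there are arbitrarily large $\mu$ for which this iterate has $|w|=4$, and therefore $w\in\mathcal K$.

For these $\mu$, (25) shows that $\phi$ stays at most $\kappa_0$ for at least $\ln\mu/\ln C_0-\mathcal O(1)$ further iterations. The gap exceeds $1/2$ during all of them and during all earlier iterations. This proves the theorem. □
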